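# Error Bounds for Learning with Echo State Networks: $\sqrt N$ Neurons Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network is a recurrent network with fixed random weights and a trained linear readout. At infinite width it becomes a kernel method. This paper determines how many neurons it needs in order to learn as well as that kernel. We treat the standard model, which reuses one iid Gaussian matrix at every time step, throughout its ordered phase. For each target, a network with $M$ neurons reproduces the kernel's regularized approximation error to relative accuracy $O((\lambda M)^{-1/2})$ in probability, where $\lambda$ is the ridge parameter. It follows that $M\simeq\sqrt N$ neurons attain the dimension-free minimax squared error $N^{-1/2}$ from $N$ samples, and no smaller order of $M$ does. We also obtain fast rates and a guarantee for a single input trajectory. The bounds have no logarithmic factors and no dependence on the input dimension, and they hold for input sequences of length exponential in $M$.

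## 1 Introduction

Reservoir computing learns a function of a time series by feeding the series into a random dynamical system and fitting a linear map to its state. The basic example is the *echo state network* (ESN) [12]. Its $M$ neurons are coupled by a random matrix that is drawn once and never trained, so learning reduces to ridge regression in $\mathbb R^M$.

As $M\to\infty$, inner products of states converge to a deterministic *recurrent kernel* [7, 11, 23]. Regression with this kernel on $N$ samples involves an $N\times N$ matrix, whereas the ESN uses $M\times M$ matrices. It is therefore important to know whether a reservoir with $M\ll N$ neurons can have the statistical accuracy of the kernel.

For independent random features the answer is yes, and about $\sqrt N$ features are enough. The neurons of a reservoir, however, are not independent. Each is driven by all the others, through the same matrix that produced their states. Entrywise convergence of the kernel does not answer the question either. An entrywise error $M^{-1/2}$ falls below the relevant ridge parameter $\lambda=N^{-1/2}$ only when $M\gtrsim N$.

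**Related work.** With independent features, Rahimi and Recht [18] obtained excess risk $O(N^{-1/2})$ from $M\simeq N$ features. Rudi and Rosasco [19] reduced the count to $\sqrt N\log N$ for ridge regression by means of operator concentration; see also [1]. Lanthaler and Nelsen [13] removed the logarithm by bounding the regularized risk for one target at a time, which requires only Hilbert-space-valued averages. We use that technique as well. All these arguments rely on independence of the features.

For reservoirs, Gonon, Grigoryeva and Ortega bound the estimation error in [8]. The approximation results in [9, 14] use recurrent matrices with a specially designed structure. The learning bounds in [10] concern an architecture with an additional random hidden layer in the readout. Yang [23] establishes the kernel limit with reused weights for finitely many inputs of fixed length, without a rate.

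The closest work is that of Dong, Ohana, Rafayelyan and Krzakala [7]. They prove entrywise convergence at rate $M^{-1/2}$, assuming that the weights are redrawn at each time step. For the standard model with fixed weights they give numerical evidence. Expansions in $1/M$ are available for feedforward networks with independent layers [25], and correlations between recurrent neurons have been computed by a nonrigorous two-site cavity method [6]. To our knowledge, it has been open whether a standard ESN attains the minimax rate of its kernel with $o(N)$ neurons.

**Contributions.** We answer this question and identify the exact order of $M$ (Table 1).

- **(C1)** For every square-integrable target, population ridge regression with the reservoir agrees with its kernel counterpart once $\lambda M$ is large (Thm. 3.4). This holds up to the edge of chaos, and so includes reservoirs with spectral radius above one.
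- **(C2)** Squared error $O(N^{-1/2})$ is attained with $M\simeq\sqrt N$ neurons. Faster rates hold under source and capacity conditions (Thm. 3.6, Cors. 3.7 and 3.8).
- **(C3)** The same number of neurons suffices for prediction along one arbitrary input trajectory (Thm. 3.9).
- **(C4)** As dimension-free statements, both the rate $N^{-1/2}$ and the count $\sqrt N$ are optimal (Thm. 3.10).

**Outline.** Sect. 2 defines the model and Sect. 3 states the results. Sect. 4 explains the main proof, and Sect. 5 discusses limitations. Complete proofs are in the supplementary material (**SM**).

*Table 1. Number of features sufficient for excess risk $O(N^{-1/2})$ at fixed confidence. The entry marked $(\star)$ is what direct perturbation yields from the entrywise bound in [7], which does not state a learning rate.*

| Paper | Features | $M$ |
|---|---|---|
| Rahimi and Recht [18] | independent | $N$ |
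| Rudi and Rosasco [19] | independent | $\sqrt N\log N$ |
| Lanthaler and Nelsen [13] | independent | $\sqrt N$ |
| Dong et al. [7] | recurrent, weights redrawn at each step | $N\ (\star)$ |
| **This work** | **recurrent, fixed weights** | $\sqrt N$ |

## 2 Preliminaries

**Notation.** Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. A *history* is a finite sequence $u=(u_1,\dots,u_T)\in\mathbb B^T$, with the most recent input first. Its length is $|u|=T$, and the empty history is $\emptyset$. The shift is $Su=(u_2,\dots,u_T)$, with $S\emptyset=\emptyset$. The truncation $u^{[t]}$ keeps the first $\min(t,T)$ entries.

On $\mathbb R^M$ we use the Euclidean norm $\|\cdot\|$, the coordinatewise product $\odot$, and the inner product $\langle a,x\rangle_M=M^{-1}\sum_i a_ix_i$ with norm $\|\cdot\|_M$. Matrices carry the operator norm. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Constants $C,c>0$ may change from line to line and depend only on the parameters $\sigma,g,\gamma,\beta$ below. A constant $C_p$ may also depend on $p$.

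**Echo state networks.** Fix an activation $\sigma$, a gain $g>0$, an input scale $\gamma>0$ and a bias scale $\beta\ge0$.

**Definition 2.1 (Echo state network).** Let $W\in\mathbb R^{M\times M}$, $V\in\mathbb R^{M\times d}$ and $b\in\mathbb R^M$ have independent standard Gaussian entries. The state is defined by $x(\emptyset)=0$ and
$$
x(u)=\sigma(z(u)),\qquad z(u)=\frac g{\sqrt M}Wx(Su)+\gamma Vu_1+\beta b. \tag{2.1}
$$
The output with readout $a\in\mathbb R^M$ is $\Phi(u;a)=\langle a,x(u)\rangle_M$.

The gain $g$ is the limiting spectral radius of the recurrent matrix $gW/\sqrt M$.

**The recurrent kernel.** For a positive semidefinite $2\times2$ matrix $A$, let $\Psi(A)=\mathbb E[\sigma(Z_1)\sigma(Z_2)]$, where $(Z_1,Z_2)$ is centered Gaussian with covariance $A$. Set $K(u,v)=0$ if either history is empty. Otherwise set
$$
K(u,v)=\Psi(Q[u,v]),\qquad Q(u,v)=g^2K(Su,Sv)+\gamma^2\langle u_1,v_1\rangle+\beta^2, \tag{2.2}
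$$
where $Q[u,v]$ is the Gram matrix of $Q$ at $u,v$. By induction on length, $K$ is positive semidefinite and continuous in the inputs. Its reproducing kernel Hilbert space $\mathcal H$ is therefore separable. The finite-width kernel is $\widehat K(u,v)=\langle x(u),x(v)\rangle_M$, and $\widehat Q$ is defined like $Q$ with $\widehat K$ in place of $K$.

**Ridge regression.** Given data $(u^n,y^n)_{n\le N}$ and $\lambda>0$, the trained readout is
$$
\widehat a=\arg\min_{a\in\mathbb R^M}\Big\{\frac1N\sum_{n=1}^N(y^n-\Phi(u^n;a))^2+\lambda\|a\|_M^2\Big\}. \tag{2.3}
$$
Let $\nu$ be a probability measure on histories, with $L^2_\nu$ norm $\|\cdot\|_\nu$. The *regularized approximation errors* of $f\in L^2_\nu$ are
$$
\mathscr A_f(\lambda)=\min_{h\in\mathcal H}\big\{\|f-h\|_\nu^2+\lambda\|h\|_{\mathcal H}^2\big\},\qquad
\widehat{\mathscr A}_f(\lambda)=\min_a\big\{\|f-\Phi(\cdot;a)\|_\nu^2+\lambda\|a\|_M^2\big\}.
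$$
Denote the minimizing functions by $f_\lambda$ and $\widehat f_\lambda$. Let $\mathcal K$ and $\widehat{\mathcal K}$ be the integral operators of the two kernels on $L^2_\nu$. The normal equations give (cf. [13, App. B])
$$
\mathscr A_f(\lambda)=\lambda\langle f,(\mathcal K+\lambda)^{-1}f\rangle_\nu,\qquad f-f_\lambda=\lambda(\mathcal K+\lambda)^{-1}f, \tag{2.4}
$$
and the same identities hold with hats. The *effective dimension* is $\mathcal N(\lambda)=\operatorname{tr}\big(\mathcal K(\mathcal K+\lambda)^{-1}\big)$, and $\widehat{\mathcal N}(\lambda)$ is defined likewise.

## 3 Main results

Sect. 3.1 lists the assumptions and Sect. 3.2 gives a general comparison between the reservoir and its kernel. Sects. 3.3 and 3.4 deduce learning guarantees, and Sect. 3.5 establishes optimality.

### 3.1 Assumptions

The following three assumptions are in force throughout.

**Assumption 3.1 (Activation).** The function $\sigma\colon\mathbb R\to[-1,1]$ is odd, nonconstant and concave on $[0,\infty)$. It is smooth, and each of its derivatives is bounded.

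Examples are $\tanh$ and $\operatorname{erf}$. For a standard Gaussian $Z$, put
$$
\psi(q)=\mathbb E\,\sigma(\sqrt qZ)^2,\qquad \varphi(q)=\mathbb E\,\sigma'(\sqrt qZ)^2.
$$
Then $\psi$ is nondecreasing and $\varphi$ is nonincreasing. With zero input, the limiting variance of a preactivation evolves by $p_1=\beta^2$ and $p_{t+1}=g^2\psi(p_t)+\beta^2$. This sequence is nondecreasing and has a finite limit $q_*$.

**Assumption 3.2 (Ordered phase).** It holds that $g^2\varphi(q_*)<1$.

This is the classical mean-field criterion separating order from chaos [17, 20]. For $\tanh$ it holds whenever $g<1$. It also holds for any $g$ if $\beta$ is large enough.

**Assumption 3.3 (Inputs).** The measure $\nu$ is supported on histories of length at most $e^{c_0M}$, where $c_0=c_0(\sigma,g,\gamma,\beta)>0$ is given by Lem. 4.6. Both $\nu$ and the target $f$ are deterministic, and all data are independent of $(W,V,b)$.

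### 3.2 General comparison bound

**Theorem 3.4 (Reservoir versus kernel).** Let $f\in L^2_\nu$, $\lambda>0$ and $\epsilon\in(0,1]$. With probability at least $1-C/(\epsilon^2\lambda M)$,
$$
\big|\widehat{\mathscr A}_f(\lambda)-\mathscr A_f(\lambda)\big|\le\epsilon\,\mathscr A_f(\lambda)
\qquad\text{and}\qquad
\|\widehat f_\lambda-f_\lambda\|_\nu^2\le\epsilon^2\mathscr A_f(\lambda).
$$

The target need not belong to $\mathcal H$. The constant does not depend on $d$, on $\nu$, or on the length of the histories. The theorem is informative for $\lambda$ down to order $1/M$, although individual entries of $\widehat K$ fluctuate on the much larger scale $M^{-1/2}$.

**Consequences.** If $f\in\mathcal H$, then $\mathscr A_f(\lambda)\le\lambda\|f\|_{\mathcal H}^2$. Taking $\epsilon=1$ and $\lambda=C/(\delta M)$ shows that the dependent neurons approximate $f$ at the Monte Carlo rate.

**Corollary 3.5 (Approximation).** Let $f\in\mathcal H$ and $\delta\in(0,1)$. With probability at least $1-\delta$, some readout satisfies
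$$
\|a\|_M^2\le2\|f\|_{\mathcal H}^2,\qquad \|f-\Phi(\cdot;a)\|_\nu^2\le\frac{C\|f\|_{\mathcal H}^2}{\delta M}.
$$

### 3.3 Convergence rates

In this subsection the pairs $(u^n,y^n)$ are iid, with $u^n\sim\nu$, $\mathbb E[y^n\mid u^n]=f(u^n)$ and $\operatorname{Var}(y^n\mid u^n)\le\varsigma^2$. Write
$$
\mathscr R=\mathbb E_{\rm data}\|f-\Phi(\cdot;\widehat a)\|_\nu^2,
$$
where the expectation is taken with the reservoir held fixed.

**Theorem 3.6 (Population squared error).** Let $f\in L^2_\nu$, $\lambda>0$ and $\delta\in(0,1)$. If $N\ge1/\lambda$ and $M\ge C/(\delta\lambda)$, then with probability at least $1-\delta$ over the reservoir,
$$
\mathscr R\le3\|f-f_\lambda\|_\nu^2
+\frac{C\varsigma^2}N\min\Big\{\frac1\lambda,\frac{1+\mathcal N(\lambda)}\delta\Big\}
+C\Big(\frac1N+\frac1{\delta M}\Big)\frac{\mathscr A_f(\lambda)}\lambda .
$$

The first two terms are the usual bias and variance bounds for kernel ridge regression. For $f\in\mathcal H$, finite width adds at most $C\|f\|_{\mathcal H}^2/(\delta M)$.

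**Corollary 3.7 (Well-specified).** Let $f\in\mathcal H$ and $\lambda=N^{-1/2}$. If $M\ge C\sqrt N/\delta$, then with probability at least $1-\delta$,
$$
\mathscr R\le\frac{C(\|f\|_{\mathcal H}^2+\varsigma^2)}{\sqrt N}.
$$

**Corollary 3.8 (Source and capacity conditions).** Suppose that $f=\mathcal K^rf_0$ with $f_0\in L^2_\nu$, and that $\mathcal N(\lambda)\le C_1\lambda^{-\alpha}$ for $\lambda\le1$. Here $r,\alpha\in(0,1]$ and $2r+\alpha\ge1$. Take
$$
\lambda=N^{-1/(2r+\alpha)},\qquad M\ge C\delta^{-1}N^{\max(1,2r)/(2r+\alpha)}.
$$
With probability at least $1-\delta$,
$$
\mathscr R\le C\big(\|f_0\|_\nu^2+\delta^{-1}(1+C_1)\varsigma^2\big)N^{-2r/(2r+\alpha)}.
$$

For $r\ge1/2$ this is the minimax rate of kernel regression [5], and it is reached with $o(N)$ neurons.

### 3.4 Learning from one trajectory

Reservoirs are often trained on a single time series. Thm. 3.4 covers this case because $\nu$ may be the empirical measure of the histories along that series.

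Let $w_1,\dots,w_N\in\mathbb B$ be any deterministic sequence, and put $u^t=(w_t,\dots,w_1)$. Suppose that the errors $y^t-f(u^t)$ are centered and uncorrelated, with variance at most $\varsigma^2$. Let $\widehat a_t$ be the recursive least squares readout, which minimizes
$$
\sum_{j<t}(y^j-\Phi(u^j;a))^2+\sqrt N\,\|a\|_M^2.
$$

**Theorem 3.9 (Sequential prediction).** If $f\in\mathcal H$ and $M\ge C\sqrt N/\delta$, then with probability at least $1-\delta$ over the reservoir,
$$
\frac1N\sum_{t=1}^N\mathbb E_{\rm data}\big(f(u^t)-\Phi(u^t;\widehat a_t)\big)^2\le\frac{4\|f\|_{\mathcal H}^2+\varsigma^2}{\sqrt N}.
$$

No stationarity or mixing is assumed, and the state is never reset.

### 3.5 Lower bounds

**Theorem 3.10 (Optimality).** Let $\nu$ be uniform on the $d$ histories of length one given by the standard basis of $\mathbb R^d$.

1. If $d=2M$, there is an $f$ with $\|f\|_{\mathcal H}\le1$ such that $\inf_a\|f-\Phi(\cdot;a)\|_\nu^2\ge c/M$ with probability at least $1/2$.
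2. If $d=\lceil\sqrt N\rceil$ and the noise is standard Gaussian, then every estimator $\widetilde f$ based on $N$ iid samples satisfies $\sup_{\|f\|_{\mathcal H}\le1}\mathbb E\|f-\widetilde f\|_\nu^2\ge c/\sqrt N$.

Thus $N^{-1/2}$ is the best rate that holds uniformly in $d$ and $\nu$. Reaching it requires $M\gtrsim\sqrt N$, however the readout is trained.

## 4 Proof outline for the main theorem

Put $D=\widehat K-K$. For a finite signed measure $\mu$ on histories, let $|\mu|$ be its total variation norm, and set
$$
\|\mu\|_K=\Big(\iint K\,d\mu\,d\mu\Big)^{1/2}=\sup_{\|h\|_{\mathcal H}\le1}\int h\,d\mu.
$$
All such measures below are deterministic. Independent features bounded by one satisfy $\|\int D(u,v)\,d\mu(v)\|_2\le\|\mu\|_K/\sqrt M$. The next proposition is the substitute for a reservoir.

**Proposition 4.1 (Structure of the kernel error).** On histories of length at most $e^{c_0M}$, it holds that $|\mathbb ED(u,v)|\le C/M$ and
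$$
D(u,v)=J(u,v)+\sum_{s\ge0}\pi_s\,\xi_s(v)\,h_{s,v}(u). \tag{4.1}
$$
Here $(\pi_s)$ is a probability vector, the $h_{s,v}$ are deterministic elements of the unit ball of $\mathcal H$, and $\|\xi_s(v)\|_2\le C/\sqrt M$. For all $u$ and $\mu$,
$$
\Big\|\int J(u,v)\,d\mu(v)\Big\|_2\le C\Big(\frac{\|\mu\|_K}{\sqrt M}+\frac{|\mu|}M\Big). \tag{4.2}
$$
The sum has finitely many nonzero terms, and every term is bounded and jointly measurable.

Let $\ell=\lfloor\sqrt M\rfloor$, and call a history *short* if its length is at most $\ell$. Sects. 4.1 and 4.2 treat short histories. Sect. 4.3 removes this restriction.

### 4.1 Bounding the one-step error

For nonempty $u,v$, define
$$
Y_i(u,v)=x_i(u)x_i(v)-\Psi(\widehat Q[u,v]),\qquad \Delta(u,v)=\frac1M\sum_{i=1}^MY_i(u,v).
$$
Both are set to zero if $u$ or $v$ is empty. If the last step used fresh weights, the $Y_i$ would be conditionally independent and centered. The following lemma quantifies how much of this survives with fixed weights.

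**Lemma 4.2 (Decorrelation).** Let $n\le4$, let $i_1,\dots,i_n$ be neuron indices, and let $u^j,v^j$ be short histories. If at least $k\in\{1,2\}$ indices occur exactly once in the list, then
$$
\Big|\mathbb E\prod_{j=1}^nY_{i_j}(u^j,v^j)\Big|\le CM^{-k}.
$$

The proof is a quantitative cavity argument (cf. [6, 15]). We replace the outgoing coupling $M^{-1/2}$ of two neurons by variables $\omega_1$ and $\omega_2$. The expectation is even in each variable, and it vanishes when a neuron that occurs only once is disconnected. It is therefore $O(\omega_1^2\omega_2^2)$ when $k=2$. The work lies in bounding the derivatives uniformly in width and time.

Two estimates follow from this lemma.

**Lemma 4.3 (Entrywise error).** For short $u,v$,
$$
\|\Delta(u,v)\|_4+\|D(u,v)\|_4\le C/\sqrt M,\qquad|\mathbb ED(u,v)|\le C/M.
$$

**Lemma 4.4 (Averaged one-step error).** On short histories, (4.2) holds with $\Delta$ in place of $J$.

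### 4.2 Bounding the propagated error

Let $Z(\cdot)$ be a centered Gaussian process with covariance $Q$. Define
$$
\dot K(u,v)=\mathbb E[\sigma'(Z(u))\sigma'(Z(v))],\qquad B(u,v)=\tfrac12\mathbb E[\sigma''(Z(u))\sigma(Z(v))],
$$
with value zero if an argument is empty. Linearizing $\Psi$ gives
$$
\begin{aligned}
D(u,v)={}&\Delta(u,v)+g^2\dot K(u,v)D(Su,Sv)\\
&+g^2B(u,v)D(Su,Su)+g^2B(v,u)D(Sv,Sv)+R(u,v),
\end{aligned} \tag{4.3}
$$
where $R$ is a second-order remainder. An error made $s$ steps ago is thus multiplied by
$$
P_s(u,v)=\prod_{t=0}^{s-1}g^2\dot K(S^tu,S^tv).
$$
To retain the norm $\|\mu\|_K$ in (4.2), we need this multiplication to be small as an operator on $\mathcal H$.

**Lemma 4.5 (Multipliers).** There is a $\rho\in(0,1)$, depending only on the model parameters, with the following property. For all $u$, $s\ge0$ and $h\in\mathcal H$, the function $T_{u,s}h\colon v\mapsto P_s(u,v)h(S^sv)$ satisfies
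$$
\|T_{u,s}h\|_{\mathcal H}\le C\rho^s\|h\|_{\mathcal H}.
$$
Moreover, $|P_s(u,v)|\le C\rho^{2s}$ and $\|B(u,\cdot)\|_{\mathcal H}\le C$.

### 4.3 Bounding the influence of the remote past

**Lemma 4.6 (Truncation).** There is a $c_0>0$ such that, for all histories $u,v$ of length at most $e^{c_0M}$,
$$
|K(u,v)-K(u^{[\ell]},v)|\le C/M^2,\qquad\|\widehat K(u,v)-\widehat K(u^{[\ell]},v)\|_2\le C/M.
$$

The update (2.1) need not be a contraction. The proof shows that blocks of updates contract in a small neighborhood of the trajectory, and that the state stays in this neighborhood.

### 4.4 Combining the bounds

Unrolling (4.3) and applying the lemmas proves Prop. 4.1 (**SM** C.4). The sum in (4.1) comes from fluctuations of the state norm along $v$, and we do not bound it by (4.2).

Instead, we use the fact that this sum is a random combination of *deterministic* functions in $\mathcal H$. The cost of approximating $f$ with the reservoir is then at most its kernel cost, plus a small error, plus a small multiple of the average cost of approximating the $h_{s,v}$. Applying the same inequality to the $h_{s,v}$ bounds that average by a constant plus half of itself. This closes the estimate and proves Thm. 3.4 (**SM** B).

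## 5 Conclusion

Throughout the ordered phase, a standard Gaussian reservoir needs the same order of neurons as a model with independent features to reach the dimension-free minimax rate of its kernel. That order is $\sqrt N$.

The analysis has several limitations. The required width scales as $1/\delta$ in the failure probability, and the constants are not uniform near the edge of chaos. For $r>1/2$ and $\alpha<1$, Cor. 3.8 uses more neurons than are known to suffice for independent features [19], and we do not claim that this count is optimal. Sparse or non-Gaussian weights, leaky neurons, nonsmooth activations and output feedback are not covered.

---

# Supplementary Material

Since $|K|,|\widehat K|\le1$, the estimates of Sect. 4 that involve $M$ are trivial for bounded $M$ after enlarging $C$. In **SM** A and C we therefore assume that $M$ exceeds a sufficiently large constant.

## A Gaussian estimates

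We use three standard facts [22, Chs. 2 and 7].

- An $M\times n$ standard Gaussian matrix $G$ with $n\le M$ satisfies $\mathbb P(\|G\|>2\sqrt M+t)\le2e^{-ct^2}$ for $t\ge0$.
- By Bernstein's inequality, an average of $M$ iid variables with bounded subexponential norm deviates from its mean by more than a fixed positive amount with probability at most $2e^{-cM}$.
- Let $\mathbb E_A$ denote expectation under the centered Gaussian law with covariance $A$. If $F$ is smooth with bounded derivatives and $A,A'$ are positive semidefinite, then

$$
\mathbb E_{A'}F-\mathbb E_AF=\frac12\sum_{j,k}(A'-A)_{jk}\int_0^1\mathbb E_{A+t(A'-A)}\,\partial_j\partial_kF\,dt. \tag{A.1}
$$

Iterating (A.1) shows that Taylor's formula and the chain rule apply to $\Psi$ on the closed positive semidefinite cone, with bounded derivatives of each order. It also gives $0\le\psi'\le\varphi$, because $\sigma\sigma''\le0$. If all diagonal entries of $A$ and $A'$ are at least $q$, then (A.1) and the Cauchy–Schwarz inequality yield
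$$
\begin{aligned}
|\psi(A_{11})-\psi(A'_{11})|&\le\varphi(q)|A_{11}-A'_{11}|,\\
|\Psi(A)-\Psi(A')|&\le\varphi(q)|A_{12}-A'_{12}|+C\big(|A_{11}-A'_{11}|+|A_{22}-A'_{22}|\big).
\end{aligned} \tag{A.2}
$$

**Choice of constants.** For $\eta\ge0$, define
$$
p_1^\eta=\beta^2,\qquad p_{t+1}^\eta=g^2\max\{\psi(p_t^\eta)-2\eta,0\}+\beta^2.
$$
These numbers are nondecreasing in $t$, continuous in $\eta$, and at most $p_t^0=p_t$. By Assumption 3.2, we can fix $t_0\in\mathbb N$ and $\eta>0$ so that
$$
\rho^2:=g^2(\varphi(q_0)+\eta)<1,\qquad\text{where }q_0:=p_{t_0}^\eta.
$$
Put $\chi(u,v)=\rho^2$ if $|u|,|v|\ge t_0$, and $\chi(u,v)=g^2(\varphi(0)+\eta)$ otherwise. Induction on length gives $Q(u,u)\ge p_{|u|}$ for nonempty $u$. Hence
$$
g^2|\dot K(u,v)|\le\chi(u,v),\qquad \prod_{t=0}^{s-1}\chi(S^tu,S^tv)\le C\rho^{2s}\quad\text{for }s\le\min(|u|,|v|). \tag{A.3}
$$
The second bound holds because fewer than $t_0$ factors differ from $\rho^2$.

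**Adaptive queries.** Write $\mathbf W=[W\ V\ b]$. Random vectors $\theta^1,\dots,\theta^n\in\mathbb R^{M+d+1}$ are *adaptive queries* if each $\theta^j$ is a measurable function of $\mathbf W\theta^1,\dots,\mathbf W\theta^{j-1}$. The first part of the next lemma is the Gaussian conditioning technique of [2, 3].

**Lemma A.1.** Given $n\le20\sqrt M$ adaptive queries, there is a random matrix $U$ with $n$ orthonormal columns whose range contains all the queries, and for which $G=\mathbf WU$ is standard Gaussian. With probability at least $1-e^{-cM}$, all $\theta,\theta'\in\operatorname{ran}U$ with $\|\theta\|^2\le g^2+\gamma^2+\beta^2$ satisfy
$$
\|\sigma(\mathbf W\theta)\|_M^2\ge\psi(\|\theta\|^2)-\eta,\qquad
\|\sigma'(\mathbf W\theta)\odot\mathbf W\theta'\|_M^2\le\big(\varphi(\|\theta\|^2)+\eta\big)\|\theta'\|^2. \tag{A.4}
$$

*Proof.* Apply Gram–Schmidt to the queries. If a query lies in the current span, use instead the first standard basis vector outside that span. The $j$th column of $U$ is then determined by the first $j-1$ columns of $G$. By induction, conditionally on those columns, $\mathbf W$ is still standard Gaussian on the orthogonal complement of the first $j-1$ columns of $U$. Thus the columns of $G$ are independent standard Gaussian vectors.

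For a centered Gaussian pair $(Z,Z')$, write $Z'=aZ+Z^\perp$ with $Z^\perp$ independent of $Z$. The quantities $\sigma'(Z)^2$ and $Z^2$ are oppositely monotone in $|Z|$, so their covariance is nonpositive. Hence
$$
\mathbb E[\sigma'(Z)^2Z'^2]\le\mathbb E[\sigma'(Z)^2]\,\mathbb E[Z'^2].
$$
Now write $\theta=U\vartheta$ and $\theta'=U\vartheta'$, and normalize $\|\vartheta'\|=1$. For fixed $(\vartheta,\vartheta')$, Bernstein's inequality gives (A.4) with $\eta/2$ in place of $\eta$, except with probability $4e^{-cM}$. On the event $\|G\|\le3\sqrt M$, both sides of both inequalities are $C\sqrt M$-Lipschitz in $(\vartheta,\vartheta')$. A union bound over a $1/M$-net, which has at most $e^{Cn\log M}$ points, completes the proof. ∎

Call $\omega\in\mathbb R^M$ *admissible* if $|\omega_1|,|\omega_2|\le M^{-1/2}$ and $\omega_i=M^{-1/2}$ for $i\ge3$. A *run* with admissible $\omega$, inputs $w_t\in\mathbb B$ and initial vector $\|\widetilde x_0\|\le1$ is the sequence
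$$
\theta_t=(g\widetilde x_{t-1},\gamma w_t,\beta),\qquad z_t=\mathbf W\theta_t,\qquad\widetilde x_t=\omega\odot\sigma(z_t),\qquad t=1,\dots,T. \tag{A.5}
$$
Its one-step Jacobian is $L_ty=\omega\odot\sigma'(z_t)\odot gWy$. When every $\omega_i$ equals $M^{-1/2}$, this is the recursion (2.1) with $\widetilde x=x/\sqrt M$.

**Lemma A.2 (Contraction on the queried subspace).** Suppose that (A.4) holds and that all the $\theta_t$ lie in $\operatorname{ran}U$. Let $\kappa_t$ be the norm of $L_t$ restricted to $\{y:(y,0,0)\in\operatorname{ran}U\}$. Then $\|\theta_t\|^2\ge q_0$ for $t\ge t_0$, and
$$
\kappa_{s+1}\cdots\kappa_t\le C\rho^{t-s}\qquad\text{for }0\le s\le t\le T.
$$

*Proof.* We have $\|\widetilde x_t\|\le1$, so (A.4) applies to each $\theta_t$. Therefore
$$
\|\widetilde x_t\|^2\ge\|\sigma(z_t)\|_M^2-2/M\ge\psi(\|\theta_t\|^2)-2\eta.
$$
By induction, $\|\theta_t\|^2\ge p_t^\eta$. The second inequality in (A.4) now gives $\kappa_t\le\rho$ for $t\ge t_0$, and $\kappa_t\le C$ for all $t$. ∎

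## B Proofs for Section 3

This section takes Prop. 4.1 as given. Its proof in **SM** C does not use any result from this section.

*Proof of Theorem 3.4.* We may assume that $\lambda M\ge1$, since otherwise the assertion is empty. Let $\mathcal D$ and $\mathcal J$ be the integral operators of $D$ and $J$. For any $f\in L^2_\nu$, put
$$
f^\sharp=(\mathcal K+\lambda)^{-1}f,\qquad n(f)=\|(\mathcal K+\lambda)^{-1/2}f\|_\nu,\qquad\widehat n(f)=\|(\widehat{\mathcal K}+\lambda)^{-1/2}f\|_\nu.
$$
By (2.4), $\mathscr A_f=\lambda n(f)^2$ and $\widehat{\mathscr A}_f=\lambda\widehat n(f)^2$. In addition, for $h\in\mathcal H$,
$$
\langle f^\sharp,\mathcal Kf^\sharp\rangle_\nu+\lambda\|f^\sharp\|_\nu^2=n(f)^2,\qquad
\widehat n(f)\le\lambda^{-1/2}\|f\|_\nu,\qquad n(h)\le\|h\|_{\mathcal H}. \tag{B.1}
$$

*Step 1: a pathwise inequality.* The resolvent identity reads
$$
(\widehat{\mathcal K}+\lambda)^{-1}f=f^\sharp-(\widehat{\mathcal K}+\lambda)^{-1}\mathcal Df^\sharp. \tag{B.2}
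$$
Pairing it with $f$ gives $\widehat n(f)^2\le n(f)^2+\widehat n(f)\,\widehat n(\mathcal Df^\sharp)$. Thus
$$
\widehat n(f)\le n(f)+\widehat n(\mathcal Df^\sharp). \tag{B.3}
$$
Let $m=\pi\otimes\nu$, a probability measure on pairs $(s,v)$, and define
$$
e_1(f)=\lambda^{-1/2}\|\mathcal Jf^\sharp\|_\nu,\qquad
e_2(f)^2=\int f^\sharp(v)^2\xi_s(v)^2\,dm,\qquad
H^2=\int\widehat n(h_{s,v})^2\,dm.
$$
Note that $H\le\lambda^{-1/2}<\infty$. Insert (4.1), and apply the triangle inequality for $\widehat n$ followed by Cauchy–Schwarz. This gives
$$
\widehat n(\mathcal Df^\sharp)\le e_1(f)+e_2(f)H. \tag{B.4}
$$

*Step 2: second moments.* For deterministic $f$, apply (4.2) with $d\mu=f^\sharp d\nu$. Together with (B.1) and $\lambda M\ge1$, this yields
$$
\mathbb Ee_1(f)^2+\mathbb Ee_2(f)^2
\le\frac C\lambda\Big(\frac{\langle f^\sharp,\mathcal Kf^\sharp\rangle_\nu}M+\frac{\|f^\sharp\|_\nu^2}{M^2}\Big)+\frac CM\|f^\sharp\|_\nu^2
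\le\frac{C\,n(f)^2}{\lambda M}. \tag{B.5}
$$

*Step 3: bounding $H$.* Set $\bar e_j^{\,2}=\int e_j(h_{s,v})^2\,dm$ for $j=1,2$. The $h_{s,v}$ are deterministic and satisfy $n(h_{s,v})\le1$, so (B.5) gives $\mathbb E\bar e_j^{\,2}\le C/(\lambda M)$. Apply (B.3) and (B.4) to $h_{s,v}$ and take norms in $L^2(m)$ to get
$$
H\le1+\bar e_1+\bar e_2H.
$$
By Markov's inequality, with probability at least $1-C/(\epsilon^2\lambda M)$ we have
$$
\bar e_1,\bar e_2\le\tfrac12\qquad\text{and}\qquad e_1(f),e_2(f)\le\tfrac{\epsilon}{12}\,n(f).
$$
On this event $H\le3$, and so $\widehat n(\mathcal Df^\sharp)\le\epsilon n(f)/3$.

*Step 4: conclusion.* On the same event, (B.3) gives $\widehat n(f)^2\le(1+\epsilon)n(f)^2$. In the other direction,
$$
\widehat n(f)^2\ge2\langle f,f^\sharp\rangle_\nu-\langle f^\sharp,(\widehat{\mathcal K}+\lambda)f^\sharp\rangle_\nu=n(f)^2-\langle f^\sharp,\mathcal Df^\sharp\rangle_\nu.
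$$
Since $\sqrt\lambda\|f^\sharp\|_\nu\le n(f)$ and $|\langle f^\sharp,h_{s,v}\rangle_\nu|\le n(f)$, the last inner product is at most $n(f)(e_1(f)+e_2(f))\le\epsilon n(f)^2$. Finally, (2.4) and (B.2) give $\widehat f_\lambda-f_\lambda=\lambda(\widehat{\mathcal K}+\lambda)^{-1}\mathcal Df^\sharp$. Therefore
$$
\|\widehat f_\lambda-f_\lambda\|_\nu^2\le\lambda\,\widehat n(\mathcal Df^\sharp)^2\le\epsilon^2\mathscr A_f(\lambda).\qquad∎
$$

*Proof of Theorem 3.6.* First fix the reservoir, and work in $(\mathbb R^M,\langle\cdot,\cdot\rangle_M)$, where $\|x(u)\|_M\le1$. Let $a^0$ be the solution of (2.3) with noiseless labels $f(u^n)$. The estimator is linear in the labels, so $\mathscr R$ is the expected error of $a^0$ plus a noise variance. We bound these by the stability and leave-one-out arguments of [4, 16].

*Signal.* Replace $u^1$ by an independent copy $u'$, and call the new noiseless solution $a'$. Put $e=f(u^1)-\Phi(u^1;a^0)$ and $e'=f(u')-\Phi(u';a')$. Subtracting the normal equations gives
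$$
\Big(\lambda N+\sum_{n=2}^Nx(u^n)\otimes x(u^n)\Big)(a^0-a')=e\,x(u^1)-e'x(u').
$$
Hence $|f(u^1)-\Phi(u^1;a')|\le|e|+(|e|+|e'|)/(\lambda N)$. By symmetry, the expected test error of $a^0$ is at most $(1+2/(\lambda N))^2\le1+8/(\lambda N)$ times its expected training error. The expected minimum of the noiseless empirical objective is at most $\widehat{\mathscr A}_f$, so
$$
\mathbb E_{\rm data}\big[\|f-\Phi(\cdot;a^0)\|_\nu^2+\lambda\|a^0\|_M^2\big]\le\Big(1+\frac8{\lambda N}\Big)\widehat{\mathscr A}_f.
$$
The population objective is quadratic, and its excess over $\widehat{\mathscr A}_f$ at any $a$ is at least $\|\Phi(\cdot;a)-\widehat f_\lambda\|_\nu^2$. Thus $\mathbb E_{\rm data}\|\Phi(\cdot;a^0)-\widehat f_\lambda\|_\nu^2\le8\widehat{\mathscr A}_f/(\lambda N)$.

*Noise.* Let $u^{N+1}$ be a test input, and set
$$
\Sigma_t=\lambda N+\sum_{n\le t}x(u^n)\otimes x(u^n),\qquad l_t=\langle x(u^t),\Sigma_{t-1}^{-1}x(u^t)\rangle_M\le\frac1{\lambda N}\le1. \tag{B.6}
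$$
The conditional variance of the prediction at $u^{N+1}$ is at most $\varsigma^2l_{N+1}$. By the Sherman–Morrison formula, $l_{N+1}\le2\langle x(u^{N+1}),\Sigma_{N+1}^{-1}x(u^{N+1})\rangle_M$. Exchangeability and Jensen's inequality then give
$$
\mathbb E_{\rm data}\,l_{N+1}\le\frac2{N+1}\operatorname{tr}\big(I-\lambda N(\mathbb E_{\rm data}\Sigma_{N+1})^{-1}\big)\le\frac{2\widehat{\mathcal N}(\lambda)}N.
$$
Combining the signal and noise bounds,
$$
\mathscr R\le3\|f-f_\lambda\|_\nu^2+3\|f_\lambda-\widehat f_\lambda\|_\nu^2+\frac{24\widehat{\mathscr A}_f}{\lambda N}+\frac{2\varsigma^2\widehat{\mathcal N}(\lambda)}N. \tag{B.7}
$$

*Effective dimension.* We always have $\widehat{\mathcal N}(\lambda)\le1/\lambda$. Let $\Pi$ project onto the eigenspaces of $\mathcal K$ with eigenvalue at least $\lambda$, and let $k$ be its rank. Then
$$
\widehat{\mathcal N}(\lambda)\le k+\lambda^{-1}\operatorname{tr}((I-\Pi)\widehat{\mathcal K}),\qquad
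k+\lambda^{-1}\operatorname{tr}((I-\Pi)\mathcal K)\le2\mathcal N(\lambda).
$$
Since $|\mathbb ED|\le C/M$, we have $|\mathbb E\operatorname{tr}\mathcal D|\le C/M$. Cauchy–Schwarz for the Hilbert–Schmidt norm gives $|\mathbb E\operatorname{tr}(\Pi\mathcal D)|\le C\sqrt k/M$. As $\lambda M\ge1$, it follows that $\mathbb E\widehat{\mathcal N}(\lambda)\le C(1+\mathcal N(\lambda))$.

To finish, bound $\widehat{\mathcal N}(\lambda)$ by Markov's inequality at level $\delta/2$, apply Thm. 3.4 with $\epsilon^2=2C/(\delta\lambda M)\le1$, and substitute into (B.7). ∎

*Proof of Corollaries 3.7 and 3.8.* For $f\in\mathcal H$, we have $\|f-f_\lambda\|_\nu^2\le\mathscr A_f(\lambda)\le\lambda\|f\|_{\mathcal H}^2$. For $f=\mathcal K^rf_0$, the identities (2.4) and $\|\mathcal K\|\le1$ give
$$
\|f-f_\lambda\|_\nu^2\le\lambda^{2r}\|f_0\|_\nu^2,\qquad\mathscr A_f(\lambda)\le\lambda^{\min(1,2r)}\|f_0\|_\nu^2.
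$$
Under the hypotheses of Cor. 3.8, both $1/N$ and $1/(\delta M)$ are at most $\lambda^{\max(1,2r)}$. Both corollaries now follow from Thm. 3.6. ∎

*Proof of Theorem 3.9.* Take $\nu=N^{-1}\sum_t\delta_{u^t}$ and $\lambda=N^{-1/2}$. For large $C$ we have $N\le M^2/C^2\le e^{c_0M}$. Thm. 3.4 therefore gives $\widehat{\mathscr A}_f\le2\lambda\|f\|_{\mathcal H}^2$ with probability at least $1-\delta$.

Define $l_t$ by (B.6), and let $e_t$ be the prediction error at time $t$ with noiseless labels. Completing the square shows that adding observation $t$ raises the minimum of the noiseless objective by $e_t^2/(1+l_t)$. Summing gives the identity $\sum_te_t^2/(1+l_t)=N\widehat{\mathscr A}_f$ of [24]. Hence $N^{-1}\sum_te_t^2\le4\lambda\|f\|_{\mathcal H}^2$. The noise adds at most $\varsigma^2l_t\le\varsigma^2/\sqrt N$ at each time. ∎

*Proof of Theorem 3.10.* Let $Z,Z'$ be independent standard Gaussians. The Gram matrix of $K$ on the support of $\nu$ is $\kappa I+\kappa'\mathbf 1\mathbf 1^\top$, where $\kappa'\ge0$ and
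$$
\kappa=\mathbb E\operatorname{Var}\big(\sigma(\gamma Z+\beta Z')\mid Z'\big)\in(0,1].
$$
So every $\vartheta\in\mathbb R^d$ with $\|\vartheta\|^2\le\kappa$ is the vector of values of some $f$ in the unit ball of $\mathcal H$.

For part 1, draw $\vartheta$ uniformly from the sphere of radius $\sqrt\kappa$ in $\mathbb R^{2M}$, independently of the reservoir. Its squared distance from a given subspace of dimension at most $M$ is at least $\kappa/2$ with probability at least $1/2$. On this event every readout has squared $L^2_\nu$ error at least $\kappa/(4M)$. Fubini's theorem provides a deterministic $\vartheta$.

For part 2, take $\vartheta\in\{\pm\sqrt{\kappa/d}\}^d$. Two data distributions that differ in one sign have Kullback–Leibler divergence $2\kappa N/d^2\le2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [21, Ch. 2]. Under the uniform prior, each sign is therefore misidentified with probability at least $e^{-2}/4$. Each wrong sign contributes at least $\kappa/d^2$ to the squared error, so the risk is at least $e^{-2}\kappa/(4d)$. ∎

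## C Proofs for Section 4

### C.1 Proofs for Subsection 4.1: Bounding the one-step error

For admissible $\omega$ and nonempty $u$, let $z^\omega(u)$ and $\widetilde x^\omega(u)$ be the final values of the run (A.5) that starts at zero and reads $u$ from its oldest input to its newest. Put $\widetilde x^\omega(\emptyset)=0$.

**Lemma C.1 (Sensitivity to two neurons).** Let $\partial=\partial_{\omega_1}^{k_1}\partial_{\omega_2}^{k_2}$, with $k_1,k_2\in\{0,1,2\}$ not both zero. For every admissible $\omega$, nonempty short $u$, index $i$ and $p\in[1,\infty)$,
$$
\|\partial z_i^\omega(u)\|_p+\big\|\,\|\partial\widetilde x^\omega(u)\|\,\big\|_p\le C_p.
$$

*Proof.* We bound the effect of adding one older input, and then sum over the inputs.

*Step 1: interpolation.* Fix $1\le T<\ell$, inputs $w_0,\dots,w_T$ and $\tau\in[0,1]$. Consider the run (A.5) started from
$$
\widetilde x_0=\tau\,\omega\odot\sigma(\mathbf W\theta_0),\qquad\theta_0=(0,\gamma w_0,\beta).
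$$
It corresponds to the history $(w_T,\dots,w_0)$ when $\tau=1$, and to $(w_T,\dots,w_1)$ when $\tau=0$.

For a multi-index $k=(k_0,k_1,k_2)\le(1,2,2)$, write $\partial^k=\partial_\tau^{k_0}\partial_{\omega_1}^{k_1}\partial_{\omega_2}^{k_2}$. At fixed $(\tau,\omega)$, the vector $\partial^k\widetilde x_t$ is a function of the vectors $\partial^lz_t=\mathbf W\partial^l\theta_t$ with $l\le k$. Hence $\theta_0$ and the vectors $\partial^k\theta_t$, ordered by time, form $18T+1$ adaptive queries. Take $U$ and $G$ from Lem. A.1.

*Step 2: a controlling variable.* With $\kappa_t$ as in Lem. A.2, put
$$
\Lambda=\max_{0\le s\le t\le T}\rho^{s-t}\kappa_{s+1}\cdots\kappa_t\ge1.
$$
On the event (A.4) we have $\Lambda\le C$. Let $X$ be the positive part of $\|G\|-2\sqrt M$. Since $T\le\sqrt M$, we always have $\Lambda\le C^T(1+X/\sqrt M)^T\le C^{\sqrt M}e^X$. Cauchy–Schwarz gives
$$
\mathbb E\Lambda^p\le C^p+C_p\,C^{p\sqrt M}e^{-cM/2},
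$$
which is bounded uniformly in $M$.

Let $\zeta_i$ be one plus the norm of the $i$th row of $G$. For $k\ne0$ we have $\partial^k\theta_t=(g\,\partial^k\widetilde x_{t-1},0,0)\in\operatorname{ran}U$, and so
$$
|\partial^kz_{t,i}|\le g\zeta_i\|\partial^k\widetilde x_{t-1}\|. \tag{C.1}
$$
Define
$$
\zeta_*=\Big(\zeta_1^{10}+\zeta_2^{10}+\frac1M\sum_i\zeta_i^{10}\Big)^{1/2},\qquad\Xi=T\Lambda\zeta_*.
$$
Since $\|\zeta_i\|_p\le C_p\sqrt T$, we have $\|\Xi\|_p\le C_pT^{7/2}$.

*Step 3: induction on the order.* Let $n_0=0$ and $n_j=5n_{j-1}+1$. We claim that
$$
\|\partial^k\widetilde x_t\|\le C\,\Xi^{n_{|k|}}\rho^{k_0t}\qquad\text{for }0\le t\le T. \tag{C.2}
$$
This is clear for $k=0$. For $k\ne0$, we have $\|\partial^k\widetilde x_0\|\le1$, and the product and chain rules give
$$
\partial^k\widetilde x_t=L_t\,\partial^k\widetilde x_{t-1}+r_{k,t}.
$$
The $i$th coordinate of $r_{k,t}$ is a sum of boundedly many terms, each bounded in absolute value by
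$$
C\big(M^{-1/2}+\mathbf 1_{i\le2}\big)\prod_j|\partial^{l_j}z_{t,i}|.
$$
Each product has at most five factors, each multi-index satisfies $0<|l_j|<|k|$, and the $\tau$-components of the $l_j$ sum to $k_0$. In particular, the product can be empty only if $k_0=0$. The indicator accounts for derivatives that fall on the explicit factor $\omega$.

By (C.1) and the induction hypothesis, $\|r_{k,t}\|\le C\zeta_*\Xi^{5n_{|k|-1}}\rho^{k_0t}$. Also, $\|L_t\partial^k\widetilde x_{t-1}\|\le\kappa_t\|\partial^k\widetilde x_{t-1}\|$, because $\partial^k\theta_t$ is a query. Therefore
$$
\|\partial^k\widetilde x_t\|\le\Lambda\Big(\rho^t+\sum_{s=1}^t\rho^{t-s}\|r_{k,s}\|\Big),
$$
which proves (C.2).

*Step 4: summation.* By (C.1) and (C.2) with $k_0=1$, both $\partial_\tau\partial z_{T,i}$ and $\|\partial_\tau\partial\widetilde x_T\|$ have $L^p$ norm at most $C_pT^C\rho^T$, uniformly in $\tau$. Integrating over $\tau$ bounds the change in $\partial z_i^\omega$ and $\partial\widetilde x^\omega$ between $u^{[T]}$ and $u^{[T+1]}$ by the same quantity. Since $\partial z^\omega(u^{[1]})=0$, $\|\partial\widetilde x^\omega(u^{[1]})\|\le1$ and $\sum_TT^C\rho^T<\infty$, the lemma follows. ∎

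*Proof of Lemma 4.2.* We may assume that all histories are nonempty. The law of the network is invariant under permutations of the neurons. So we may also assume that index 1 occurs exactly once and, if $k=2$, that index 2 does too. Define
$$
\begin{aligned}
\widehat Q^\omega(u,v)&=g^2\langle\widetilde x^\omega(Su),\widetilde x^\omega(Sv)\rangle+\gamma^2\langle u_1,v_1\rangle+\beta^2,\\
Y_i^\omega(u,v)&=\sigma(z_i^\omega(u))\sigma(z_i^\omega(v))-\Psi(\widehat Q^\omega[u,v]),\\
F(\omega_1,\omega_2)&=\mathbb E\prod_jY^\omega_{i_j}(u^j,v^j).
\end{aligned}
$$
We must bound $F(M^{-1/2},M^{-1/2})$. The function $F$ has three properties.

*Bounded derivatives.* For fixed $M$, the derivatives of the integrand are dominated by a polynomial in $\|\mathbf W\|$, so we may differentiate under the expectation. The functions $\sigma$ and $\Psi$ have bounded derivatives. By Lem. C.1 and Hölder's inequality, every derivative of $F$ of order at most two in each variable is bounded by $C$.

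*Evenness.* Changing the sign of $\omega_1$ together with the sign of the first column of $W$ leaves all $z^\omega$ and $\widehat Q^\omega$ unchanged. Thus $F$ is even in $\omega_1$, and likewise in $\omega_2$.

*Vanishing.* Suppose that $\omega_1=0$. By induction on length, all the vectors $\widetilde x^\omega(u)$, and all $z_i^\omega(u)$ with $i\ne1$, depend only on rows $2,\dots,M$ of $\mathbf W$. Given these rows, $(z_1^\omega(u),z_1^\omega(v))$ is centered Gaussian with covariance $\widehat Q^\omega[u,v]$. The factor with index 1 therefore has conditional mean zero, while the other factors are fixed. Hence $F(0,\cdot)=0$. If $k=2$, then also $F(\cdot,0)=0$.

Taylor's formula now gives
$$
F(\omega_1,\omega_2)=\int_0^{\omega_1}(\omega_1-s)\,\partial_1^2F(s,\omega_2)\,ds,
$$
so $|F|\le C\omega_1^2$. If $k=2$, the function $\partial_1^2F(s,\cdot)$ is even and vanishes at zero. A second application of Taylor's formula gives $|F|\le C\omega_1^2\omega_2^2$. ∎

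*Proof of Lemma 4.3.* Lem. 4.2 gives $|\mathbb E\Delta|\le C/M$. In the expansion of $\mathbb E\Delta^4$, all but $O(M^2)$ quadruples contain at least two indices that occur exactly once. Since $|Y_i|\le2$, the same lemma gives $\mathbb E\Delta^4\le C/M^2$.

We use the following consequence of (A.3). Suppose that numbers $a(u,v)\ge0$ vanish when an argument is empty, and that for nonempty short histories
$$
\begin{aligned}
a(u,u)&\le\chi(u,u)\,a(Su,Su)+e,\\
a(u,v)&\le\chi(u,v)\,a(Su,Sv)+C\big(a(Su,Su)+a(Sv,Sv)\big)+e.
\end{aligned} \tag{C.3}
$$
Unrolling the first inequality and then the second gives $a(u,v)\le Ce$.

Now $D(u,v)=\Delta(u,v)+\Psi(\widehat Q[u,v])-\Psi(Q[u,v])$, and $(\widehat Q-Q)(u,v)=g^2D(Su,Sv)$. If $|u|\ge t_0$, then $Q(u,u)\ge q_0$. By Lems. A.1 and A.2, also $\widehat Q(u,u)\ge q_0$ outside an event of probability $e^{-cM}$. On that event we use $|D|\le2$. Thus (A.2) gives (C.3) for $a=\|D\|_4$, with $e=C/\sqrt M$. This proves the first assertion.

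Taylor's formula for $\Psi$ now gives (4.3) with
$$
\|R(u,v)\|_2\le C\big(\|D(Su,Su)\|_4^2+\|D(Su,Sv)\|_4^2+\|D(Sv,Sv)\|_4^2\big)\le C/M. \tag{C.4}
$$
Take expectations in (4.3). When $u=v$, the total coefficient of $\mathbb ED(Su,Su)$ is $g^2\psi'(Q(u,u))\in[0,\chi(u,u)]$. Hence (C.3) holds for $a=|\mathbb ED|$, with $e=C/M$. ∎

*Proof of Lemma 4.4.* By exchangeability and Lem. 4.2 with $k=2$,
$$
\Big\|\int\Delta(u,v)\,d\mu(v)\Big\|_2^2\le\frac1M\Big\|\int Y_1(u,v)\,d\mu(v)\Big\|_2^2+\frac{C|\mu|^2}{M^2}.
$$
Write $Y_1(u,v)=x_1(u)x_1(v)-K(u,v)-(D-\Delta)(u,v)$. For the first term, $|x_1(u)|\le1$ and
$$
\Big\|\int x_1(v)\,d\mu(v)\Big\|_2^2=\iint\mathbb E\widehat K\,d\mu\,d\mu\le\|\mu\|_K^2+\frac{C|\mu|^2}M
$$
by Lem. 4.3. The second term satisfies $|\int K(u,v)\,d\mu(v)|\le\|\mu\|_K$. By Lem. 4.3 again, the integral of the third has $L^2$ norm at most $C|\mu|/\sqrt M$. Substituting these three bounds proves the lemma. ∎

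### C.2 Proof for Subsection 4.2: Bounding the propagated error

*Proof of Lemma 4.5.* The bound on $P_s$ follows from (A.3).

Let $\Gamma$ be a centered Gaussian process indexed by $\mathcal H$, with covariance $\langle\cdot,\cdot\rangle_{\mathcal H}$. Let $V_0\in\mathbb R^d$ and $b_0\in\mathbb R$ be standard Gaussian, with all three objects independent. Realize $Z$ as
$$
Z(v)=g\,\Gamma(K(Sv,\cdot))+\gamma\langle V_0,v_1\rangle+\beta b_0.
$$
Put $X(v)=\sigma(Z(v))$ and $X(\emptyset)=0$. Then $K(u,v)=\mathbb E[X(u)X(v)]$. So for any square-integrable random variable $A$, the function $v\mapsto\mathbb E[AX(v)]$ belongs to $\mathcal H$ and has norm at most $\|A\|_2$. Choosing $A=\sigma''(Z(u))/2$ bounds $B(u,\cdot)$.

For nonempty $u$ and $h\in\mathcal H$, choose the Gaussian divergence
$$
A=\Gamma(h)\,\sigma'(Z(u))-g\,h(Su)\,\sigma''(Z(u)).
$$
Since $\operatorname{Cov}(\Gamma(h),Z(v))=g\,h(Sv)$, Gaussian integration by parts gives
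$$
\mathbb E[AX(v)]=g\,\dot K(u,v)h(Sv),\qquad
\mathbb EA^2=\dot K(u,u)\|h\|_{\mathcal H}^2+g^2h(Su)^2\,\mathbb E\sigma''(Z(u))^2.
$$
Therefore
$$
\|T_{u,1}h\|_{\mathcal H}^2\le\chi(u,u)\|h\|_{\mathcal H}^2+Ch(Su)^2,\qquad|T_{u,1}h(u)|\le\chi(u,u)|h(Su)|. \tag{C.5}
$$

If $s>|u|$, then $T_{u,s}=0$. Otherwise normalize $\|h\|_{\mathcal H}=1$, and set $h_0=h$ and $h_{j+1}=T_{S^{s-j-1}u,1}h_j$. Then $h_s=T_{u,s}h$. The second inequality in (C.5), together with (A.3), gives $|h_j(S^{s-j}u)|\le C\rho^{2j}$. The first inequality then gives
$$
\|h_s\|_{\mathcal H}^2\le C\rho^{2s}+C\sum_{j=0}^{s-1}\rho^{2(s-j-1)}\rho^{4j}\le C\rho^{2s}.\qquad∎
$$

### C.3 Proof for Subsection 4.3: Bounding the influence of the remote past

*Proof of Lemma 4.6.* We may assume that $|u|>\ell$. Write $\bar u=u^{[\ell]}$.

*The limiting kernel.* Put
$$
a_t=|K(S^tu,S^tu)-K(S^t\bar u,S^t\bar u)|,\qquad a_t'=|K(S^tu,S^tv)-K(S^t\bar u,S^tv)|.
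$$
Both are at most 2. By (A.2), $a_t\le\chi(S^t\bar u,S^t\bar u)a_{t+1}$ for $t<\ell$, so $a_t\le C\rho^{2(\ell-t)}$. For $t<\min(\ell,|v|)$, (A.2) also gives
$$
a_t'\le\chi(S^t\bar u,S^tv)a_{t+1}'+Ca_{t+1}.
$$
Since $a'_{|v|}=0$, (A.3) yields $a_0'\le C\ell\rho^{2\ell}\le C/M^2$.

*The reservoir on one window.* Let $F_w\colon\mathbb R^M\to\mathbb R^M$ map an initial state to the state after reading the history $w$. Denote its Jacobian by $\nabla F_w$. Let $\Omega_0=\{\|W\|\le3\sqrt M\}$, an event of probability at least $1-e^{-cM}$.

On $\Omega_0$, a one-step Jacobian has norm at most $C$ and is $C\sqrt M$-Lipschitz in the state with respect to $\|\cdot\|_M$. By the chain rule, $\|\nabla F_w\|\le C^{|w|}$, and $\nabla F_w$ is $\sqrt M\,C^{|w|}$-Lipschitz.

Let $k=\lceil M^{1/4}\rceil$, and fix a history $w$ with $\ell<|w|\le\ell+k$. We claim that, for a fixed constant $C_2$ and with probability at least $1-e^{-cM}$,
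$$
\|x(w)-x(w^{[\ell]})\|_M\le C_2\rho^\ell,\qquad\|\nabla F_{w^{[k]}}(x(S^kw))\|\le\tfrac14. \tag{C.6}
$$

For the first bound, write
$$
x(w)-x(w^{[\ell]})=\int_0^1\partial_\tau F_{w^{[\ell]}}\big(\tau x(S^\ell w)\big)\,d\tau.
$$
For each fixed $\tau$, computing $x(S^\ell w)$, the subsequent run and its $\tau$-derivative takes at most $3\ell$ adaptive queries. By Lems. A.1 and A.2, the $\|\cdot\|_M$ norm of the integrand is at most $C\rho^\ell$, except with probability $e^{-cM}$. By Fubini's theorem and Markov's inequality, the exceptional values of $\tau$ have measure at most $e^{-cM/2}$, except with probability $e^{-cM/2}$. On $\Omega_0$ they contribute at most $C^\ell e^{-cM/2}\le\rho^\ell$ to the integral.

For the second bound, any one column of the Jacobian can be computed with at most $3\ell$ adaptive queries. By Lems. A.1 and A.2, its Euclidean norm is at most $C\rho^k$, except with probability $e^{-cM}$. A union bound over the $M$ columns bounds the operator norm by $C\sqrt M\rho^k\le1/4$. This proves (C.6).

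*Chaining the windows.* Put $\varrho=2C_2\rho^\ell$. For large $M$ we have $\varrho\le1/M$ and $\sqrt M\,C^k\varrho\le1/4$. On $\Omega_0$, (C.6) therefore implies that $F_{w^{[k]}}$ is $\frac12$-Lipschitz on the $\|\cdot\|_M$-ball of radius $\varrho$ about $x(S^kw)$.

Suppose that $\Omega_0$ holds, and that (C.6) holds for every window $(S^{jk}u)^{[\ell+k]}$ of length greater than $\ell$. There are at most $|u|$ such windows. If $c_0$ is small enough, this event has probability at least $1-e^{-cM}$.

We show by induction on length that every $u'=S^{jk}u$ satisfies $\|x(u')-x(u'^{[\ell]})\|_M\le\varrho$. This is trivial if $u'$ is short. Otherwise let $w=u'^{[\ell+k]}$, so that $S^kw=(S^ku')^{[\ell]}$. By the induction hypothesis, $x(S^ku')$ lies within distance $\varrho$ of $x(S^kw)$. Applying $F_{w^{[k]}}$ gives $\|x(u')-x(w)\|_M\le\varrho/2$. The first bound in (C.6) gives $\|x(w)-x(u'^{[\ell]})\|_M\le\varrho/2$, which completes the induction.

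Thus $|\widehat K(u,v)-\widehat K(\bar u,v)|\le1/M$ with probability at least $1-e^{-cM}$. This difference never exceeds 2, so the $L^2$ bound follows. ∎

### C.4 Proof for Subsection 4.4: Combining the bounds

*Proof of Proposition 4.1.* First let $u,v$ be short. For $0\le s<\ell$, define
$$
\xi_s^0(v)=D(S^{s+1}v,S^{s+1}v),\qquad h^0_{s,v}=g^2\,T_{v,s}B(S^sv,\cdot).
$$
Lems. 4.3 and 4.5 give $\|\xi_s^0(v)\|_2\le C/\sqrt M$ and $\|h^0_{s,v}\|_{\mathcal H}\le C\rho^s$.

Identity (4.3) also holds when an argument is empty, with $R=0$. Unrolling it $\ell$ times and using the symmetry of $P_s$ gives
$$
D(u,v)=J^0(u,v)+\sum_{s<\ell}\xi_s^0(v)h^0_{s,v}(u),
$$
where
$$
J^0(u,v)=\sum_{s<\ell}\Big[P_s(u,v)\Delta(S^su,S^sv)+\xi_s^0(u)h^0_{s,u}(v)+P_s(u,v)R(S^su,S^sv)\Big].
$$

We verify (4.2) for $J^0$. Let $\mu_s$ be the image of the measure $P_s(u,\cdot)\mu$ under $S^s$. By Lem. 4.5,
$$
|\mu_s|\le C\rho^{2s}|\mu|,\qquad\|\mu_s\|_K=\sup_{\|h\|_{\mathcal H}\le1}\int T_{u,s}h\,d\mu\le C\rho^s\|\mu\|_K.
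$$
Now integrate the three terms of the $s$th summand against $\mu$.

- The first becomes $\int\Delta(S^su,\cdot)\,d\mu_s$. By Lem. 4.4, its $L^2$ norm is at most $C\rho^s(\|\mu\|_K/\sqrt M+|\mu|/M)$.
- The second has $L^2$ norm at most $C\rho^s\|\mu\|_K/\sqrt M$, by the bounds on $\xi^0_s$ and $h^0_{s,u}$.
- The third has $L^2$ norm at most $C\rho^{2s}|\mu|/M$, by (C.4).

Summing over $s$ proves (4.2) for $J^0$.

Next let $|u|,|v|\le e^{c_0M}$, and write $\bar u=u^{[\ell]}$ and $\bar v=v^{[\ell]}$. Lem. 4.6 gives $\|D(u,v)-D(\bar u,\bar v)\|_2\le C/M$. Together with Lem. 4.3, this proves $|\mathbb ED(u,v)|\le C/M$. Lem. 4.6 also gives $\|K(u,\cdot)-K(\bar u,\cdot)\|_{\mathcal H}\le C/M$, and hence
$$
|h^0_{s,\bar v}(u)-h^0_{s,\bar v}(\bar u)|\le C\rho^s/M.
$$
Define
$$
J(u,v)=D(u,v)-\sum_{s<\ell}\xi_s^0(\bar v)h^0_{s,\bar v}(u).
$$
The preceding bounds show that $\|J(u,v)-J^0(\bar u,\bar v)\|_2\le C/M$. By Lem. 4.6, the image $\bar\mu$ of $\mu$ under truncation satisfies $|\bar\mu|\le|\mu|$ and $\|\bar\mu\|_K\le\|\mu\|_K+C|\mu|/M$. So (4.2) holds for $J$.

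Finally, fix $C_3$ with $\|h^0_{s,\bar v}\|_{\mathcal H}\le C_3\rho^s$, and put $\pi_s=(1-\rho)\rho^s$. For $s<\ell$ set
$$
h_{s,v}=\frac{h^0_{s,\bar v}}{C_3\rho^s},\qquad\xi_s(v)=\frac{C_3\,\xi^0_s(\bar v)}{1-\rho},
$$
and set both to zero for $s\ge\ell$. This gives (4.1). For each pair of lengths, all terms are bounded and continuous in the inputs and weights, and hence jointly measurable. ∎
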